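# Reweighted I-Divergence Models for Multiplicative Gamma Noise: Risk Bounds for a Single Look and Arbitrary Dynamic Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a blurred image with $n$ pixels under independent multiplicative Gamma noise with a known number $K\ge 1$ of looks. The blurred image is assumed to be positive and to lie in a given closed convex set, for example the image of a seminorm ball. The negative log-likelihood is not convex, and it is commonly replaced by a convex data term such as the I-divergence. We show that every strictly convex pixelwise data term, fixed before the model, fails on some model of effective dimension $O(\sqrt{K\log n})$. With constant probability its Kullback-Leibler loss is at least of order $n^{1/K}/\log n$ for all regularization parameters. We then prove that $O(\log^2 n)$ convex problems with changing weights avoid this loss for every convex set. The expected Kullback-Leibler loss of our randomized estimator, truncated at $n$, is $O(R\log^{17}n)$. Here $R$ is the effective dimension of least squares under additive Gaussian noise whose levels are known and not smaller than the true ones. No condition on the blur or on the dynamic range of the image is needed.

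## 1 Introduction

Speckle in radar, ultrasound and laser images is usually described by

$$b_i=t_iV_i,\qquad i=1,\dots,n, \tag{1}$$

where $t=Hx>0$ is the blurred image. The $V_i$ are independent Gamma variables with mean $1$ and shape $K\ge1$, the number of looks. Prior knowledge is expressed by $t\in C$ for a closed convex set $C\subset\mathbb R^n_{\ge0}$. Our main example is the seminorm model

$$C_\rho:=\{\beta+Hx:\ x\ge0,\ \|Lx\|\le\rho\}\cap\mathbb R^n_{\ge0},\qquad \mathcal N(H)\cap\mathcal N(L)=\{0\}, \tag{2}$$

with a known background $\beta\ge0$. The likelihood approach of Aubert and Aujol [3] leads to the nonconvex problem

$$\operatorname*{argmin}_{s\in C,\ s>0}\ \sum_{i=1}^n\Big(\log s_i+\frac{b_i}{s_i}\Big). \tag{3}$$

For denoising one can pass to $\log s$ and regularize there [19], but this substitution destroys the linearity of a blur. Therefore convex replacements were designed, see, e.g., [6, 7, 20]. Several of them read

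$$\operatorname*{argmin}_{s\in C,\ s>0}\ \sum_{i=1}^n\varphi(b_i,s_i),\qquad \varphi(b_i,\cdot)\ \text{strictly convex}. \tag{4}$$

Examples are the data term of Dong and Zeng [6] and the I-divergence. For the latter, Teuber, Steidl and Chan [21] treated general $H$ and $L$, derived a discrepancy level for Gamma noise and gave efficient algorithms. These results leave open how much accuracy is paid for convexity.

We measure accuracy by the Kullback-Leibler divergence between the laws of the data,

$$\mathrm{KL}(t,s):=K\sum_{i=1}^n f(t_i/s_i),\qquad f(x):=x-1-\log x .$$

This is a relative error of the blurred image, so dark and bright regions count equally. Our benchmark is weighted least squares under additive Gaussian noise with *known* standard deviations. Its risk is bounded by an effective dimension. We write $R(t)$ for one plus the largest such dimension over all standard deviations not smaller than the true ones, $t_i/\sqrt K$. We prove the following.

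- For large $n$, each data term (4) that is fixed before the model has, with constant probability, a loss of at least order $n^{1/K}/\log n$ on some model with $R(t)=O(\sqrt{K\log n})$. This holds for all $\rho$ at once. Problem (3) can have local minimizers that are just as bad (Theorem 3.2). For one look, this loss is nearly that of a constant relative error in every pixel.
- For every $C$, every known $K\ge1$ and every positive $t\in C$, a randomized sequence of $O(\log^2n)$ convex problems yields $\hat t\in C$ with
$$\mathbb E\min\{\mathrm{KL}(t,\hat t),n\}\le c\,R(t)\log^{17}n ,$$
where $c$ is an absolute constant (Theorem 4.1). This is our main result.
- In the worst case over $C$, the number $R(t)$ exceeds one plus the effective dimension at the true noise levels by at most a factor $O(\log^3(nK))$ (Theorem 2.2).

Reweighting by fitted values is classical [5], and successively shrinking variance bounds were used in [9]. The difficulty for a single look is that some $b_i$ are smaller than $t_i$ by a factor of order $n$. An iteration which follows such a pixel gives it an enormous weight. We prevent this by using almost all of one look only in the form of *lower bounds*. A convex problem does not depend on its inactive constraints, so the iteration cannot detect these pixels in advance.

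Statistical theory for speckle is recent. Minimax rates were found in [13] for Hölder functions and in [23] for a related coherent imaging model with Gaussian random operators. A gradient method for the latter model is studied in [16]. The main rates in [13, 23] assume fixed positive upper and lower bounds on the image. The results of [11] concern constraints on the natural parameter of an exponential family, which is here $-K/t$ instead of $t$. In [24] the likelihood of a linear covariance model is shown to behave like a concave function when the number of samples is a multiple of the dimension. We do not know of an earlier guarantee of the above kind for one look, general convex sets and unbounded dynamic range.

Section 2 introduces the effective dimension. Section 3 deals with problems (3) and (4). The algorithm and the main theorem are given in Section 4, and the choice of $\rho$ in Section 5. Section 6 contains examples and Section 7 the conclusions. Auxiliary lemmas and the proof of Theorem 2.2 are collected in the Appendix.

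## 2 Notation and Basic Relations

### 2.1 Notation

Let $n\ge3$ and $\ell:=\log n$. Products, quotients and inequalities of vectors are componentwise. By $\lesssim$ we mean an inequality up to an absolute constant. The Euclidean unit ball is $\mathbb B$, and $C_+:=C\cap\mathbb R^n_{>0}$. The I-divergence is $D(a,c):=\sum_i d(a_i,c_i)$, where

$$d(a,c):=a\log\frac ac-a+c\ \ge\ (\sqrt a-\sqrt c)^2\ \ge\ \frac{(a-c)^2}{2(a+c)}. \tag{5}$$

We set $\chi(h):=\min\{h^2,|h|\}$.

Throughout, $g$ is a standard Gaussian vector, $\varepsilon$ is a vector of independent random signs, and $\omega(T):=\mathbb E\sup_{h\in T}\langle g,h\rangle$. We use Gaussian concentration, Sudakov's inequality and the fact that linear contractions do not increase $\omega$, see [10].

We also need three standard comparison inequalities [10, 14]. Let $o$ be any function on a set $T\subset\mathbb R^n$, let the $Y_i$ be independent and integrable, the $\zeta_i$ be $1$-Lipschitz, and $F$ be convex. Then

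$$\mathbb E\sup_{h\in T}\Big[\sum_i(Y_i-\mathbb EY_i)\zeta_i(h_i)-o(h)\Big]\le\mathbb E\sup_{h\in T}\Big[2\sum_i\varepsilon_iY_i\zeta_i(h_i)-o(h)\Big], \tag{6}$$

$$\mathbb E\sup_{h\in T}\Big[\sum_i\varepsilon_i\zeta_i(h_i)-o(h)\Big]\le\mathbb E\sup_{h\in T}\big[\langle\varepsilon,h\rangle-o(h)\big], \tag{7}$$

$$\mathbb EF(\varepsilon)\le\mathbb EF\big(\sqrt{\pi/2}\,g\big). \tag{8}$$

### 2.2 The Effective Dimension

For a convex set $T\ni0$ let

$$Z_T(g):=\sup_{h\in T}\big[2\langle g,h\rangle-\|h\|_2^2\big],\qquad \delta(T):=\mathbb EZ_T(g).$$

This is a Gaussian version of the offset complexity of [12]. It equals the dimension for a subspace and the statistical dimension [2] for a cone.

**Lemma 2.1.** *Let $T\ni 0$ be convex and let $P_T$ be the projection onto its closure.*

*i) We have $\|P_Tg\|_2^2\le Z_T(g)$, and $\sqrt{Z_T}$ is $1$-Lipschitz.*

*ii) If $a\ge r>0$ and $r^2\ge\delta(T)$, then $\omega(T\cap a\mathbb B)\le ar$.*

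*iii) If $a\ge1$ and $\omega(T\cap a\mathbb B)\lesssim a^2$, then $\delta(T)\lesssim a^2$.*

**Proof.** i) The first claim follows from $\langle g-P_Tg,P_Tg\rangle\ge0$. It implies the second, since $\nabla Z_T=2P_Tg$.

ii) On $T\cap r\mathbb B$ we have $2\langle g,h\rangle\le Z_T+r^2$. Moreover, $T\cap a\mathbb B\subset\frac ar(T\cap r\mathbb B)$.

iii) Let $M$ be the supremum of $\langle g,h\rangle$ on $T\cap a\mathbb B$. Convexity gives $Z_T\le2M+M^2/a^2$, and $\operatorname{Var}M\le a^2$. □

Suppose that $t+g/q$ is observed with a known vector $q>0$. By i), weighted least squares over $C$ satisfies $\mathbb E\|q(\hat t-t)\|_2^2\le\delta(q(C-t))$. The noise levels of (1) correspond to $q=\sqrt K/t$. For $t\in C_+$ we define

$$R(t)=R(t;C):=1+\sup_{0<q\le\sqrt K/t}\delta\big(q(C-t)\big). \tag{9}$$

By Fatou's lemma, zero entries of $q$ may be admitted without changing the supremum. The next theorem removes the supremum over $q$. It is proved in Appendix A.2.

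**Theorem 2.2.** *Let $C\subset\mathbb R^n_{\ge0}$ be closed and convex and let $t\in C_+$. Then*

*i) $R(t)\lesssim1+\delta\big(\sqrt K(C-C)/t\big)$,*

*ii) $R(t)\lesssim R_0\log^3(nK)$, where $R_0:=1+\sup_{u\in C_+}\delta\big(\sqrt K(C-u)/u\big)$.*

For the model (2), part i) bounds $R(t)$ in terms of the effective dimension of $\{Hz:\|Lz\|\le2\rho\}$ at the true noise levels.

## 3 Problems with a Fixed Data Term

**Example 3.1.** Let $C=\{ch:c\ge0\}$ with $h=(M,1,\dots,1)$, so that $R(t)\le2$. As in [21, Example 3.1], the minimizer of $D(b,\cdot)$ on $C$ is $s=h\sum_i b_i/\sum_ih_i$. For $M\to\infty$ all ratios $s_i/t_i$ tend to $V_1$. Thus one bright pixel causes a loss of order $n$.

Another data term may repair this example, but a polynomial loss remains.

**Theorem 3.2.** *Let $K\ge1$ and $m:=\lfloor n^{1/K}/(100\ell)\rfloor\ge2$.*

*i) Let $\varphi:\mathbb R_{>0}^2\to\mathbb R$ be measurable and strictly convex in its second argument. It may depend on $n$ and $K$. Then there exist a model (2), in which $H$ has entries of both signs, and a positive $t\in C_1$ with $R(t;C_1)\lesssim\sqrt{K\ell}$ such that the following holds with probability at least $0.3$. For all $\rho\ge0$, any minimizer $s$ of (4) on $C_\rho$ fulfills $\mathrm{KL}(t,s)\ge Km/25$.*

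*ii) There exist a simplex $C$ and $t\in C_+$ with $R(t)\lesssim\sqrt{K\ell}$ such that, with probability at least $0.6$, problem (3) has a local minimizer $s$ with $\mathrm{KL}(t,s)\ge Km/25$.*

**Proof.** i) Set $\gamma(b):=\max\{\varphi(b,3)-\varphi(b,2),0\}$. The slopes of $\varphi(b,\cdot)$ on $[1,2]$ are at most $\gamma(b)$. If $\gamma(b)>0$, its slopes on $[3,\infty)$ are at least $\gamma(b)$.

Write $\gamma(V_1)=\kappa(U)$ in distribution, with $U$ uniform on $(0,1)$ and $\kappa$ nonincreasing. Let $M$ be the supremum of $p\kappa(p)$ on $[\frac1{4m},1)$, and choose $p$ in this interval with $p\kappa(p)\ge M/2$. Put $N:=n-2m\ge n/2$ and $\Lambda:=(Np)^{1/K}$. Then

$$\Lambda\ge pN^{1/K}\ge24\,mp\log(4m)\ge6 .$$

The unknowns are $x',x_0,x_1,\dots,x_N\ge0$ with the norm $\max\{|x'|,\sum_{i=0}^N|x_i|\}$. There are three groups of pixels:

- $N$ pixels with the values $\Lambda(1-x_i/2)$, $i=1,\dots,N$,
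- $m$ pixels with the value $1+\sum_{i=0}^Nx_i$,
- $m$ pixels with the value $1+x'$.

The true image has $x'=1$ and all $x_i=0$. For $h\in q(C_1-t)$, the first group has $\ell_1$-norm at most $\sqrt K/2$, and the other two groups vary in a fixed plane. Hence $R(t)\le3+\sqrt K\,\mathbb E\|g\|_\infty\lesssim\sqrt{K\ell}$.

With probability at least $3/4$, the $m$ uniform variables of the second group are all at least $\frac1{4m}$. Further, $\mathbb E[\kappa(U);U\ge\frac1{4m}]\le M\log(4m)$. By Markov's inequality, with probability at least $1/2$,

$$\sum_{j\text{ in group 2}}\gamma(b_j)\le4mM\log(4m)\le\frac\Lambda2\kappa(p). \tag{10}$$

The density of $\Lambda V_1$ is at least $\Lambda^{-K}$ times that of $V_1$. So each pixel of the first group has $\gamma(b_i)\ge\kappa(p)$ with probability at least $\Lambda^{-K}p=1/N$. By independence, such a pixel $i$ exists and (10) holds with probability at least $\frac12(1-e^{-1})>0.3$.

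On this event, assume that a minimizer has $\sum_kx_k<\min\{\rho,1\}$. Increase $x_i$ slightly if $\kappa(p)>0$, and $x_0$ otherwise. By (10) the objective does not increase, which contradicts the uniqueness of the minimizer. Thus for $\rho\ge\frac12$ we have $t_j/s_j\le\frac23$ in the second group. For $\rho<\frac12$ we have $t_j/s_j\ge\frac43$ in the third group. Both $f(\frac23)$ and $f(\frac43)$ exceed $\frac1{25}$.

ii) Take $n-m$ pixels with the values $1-x_i$ and $m$ pixels with the value $1+\sum_kx_k$, where $x\ge0$ and $\sum_kx_k\le1$. Let $t$ correspond to $x=0$. The bound on $R(t)$ follows as before.

Since $\mathbb P(V_1\le v)\ge(v/2)^K$ for $v\le\frac12$, some pixel of the first group has $b_i\le\frac1{8m}$ with probability at least $1-e^{-1}$. The objective in (3) attains its minimum on $\{s\in C_+:s_i\le2b_i\}$.

Suppose that $s_i=2b_i$ at this minimizer, and move $x$ towards the $i$-th unit vector. Pixel $i$ contributes $-\frac12$ to the directional derivative. Since $1-x_i=2b_i\le\frac1{4m}\le\frac18$, the rest of the first group contributes at most $\frac17$ and the second group at most $\frac14$. The sum is negative, a contradiction. So $s_i<2b_i$, and $s$ is a local minimizer on $C$. It fulfills $t_j/s_j\le\frac23$ in the second group. □

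A minimizer of the penalized version of (4) also solves (4) on some $C_\rho$. Hence part i) applies to every choice of the penalty parameter as well.

## 4 Minimization of Reweighted I-Divergences

### 4.1 The Algorithm

Let $\mathcal G(a)$ be the Gamma law with shape $a$ and scale $1$, so that $Kb_i/t_i\sim\mathcal G(K)$. Multiply each $Kb_i$ by an independent Dirichlet vector with parameters $a_1,a_2,\dots$ of sum $K$. This produces *independent* variables with the laws of $t_i\mathcal G(a_1),t_i\mathcal G(a_2),\dots$, and it requires no knowledge of $t$. The operation is known as data thinning [17]. We set

$$A:=4\ell,\quad J:=\lceil530\ell^2\rceil,\quad\alpha_0:=\frac1{12\ell},\quad\alpha:=\frac{\alpha_0}J,\quad\eta:=\frac1{41\sqrt\ell},\quad\theta:=\frac{2A^2}{\alpha\eta}.$$

**Algorithm I (for $1\le K\le100\ell$)**

Initialization: Thin the data into $b^{\rm low},b^{\rm up},b^{(1)},\dots,b^{(J)},b^{\rm val}$ with the shapes $1-3\alpha_0,\ \alpha_0,\ \alpha,\dots,\alpha,\ K-1+\alpha_0$. Set

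$$\bar u:=e^{24\ell^2}b^{\rm up},\qquad\mathcal F:=\{s\in C:\ b^{\rm low}/A\le s\le\bar u\},\qquad u^{(0)}:=s^{(0)}:=\operatorname*{argmin}_{s\in\mathcal F}D(\bar u,s).$$

For $j=1,\dots,J$ compute, with $w:=\theta u^{(j-1)}$,

$$s^{(j)}:=\operatorname*{argmin}_{s\in\mathcal F}D\Big(1+\frac{b^{(j)}}{\alpha w},\,1+\frac sw\Big),\qquad u^{(j)}:=\frac12\big(u^{(j-1)}+s^{(j)}\big).$$

Output: $\hat t:=u^{(J)}$.

For many looks one reweighting is enough.

**Algorithm II (for $K>100\ell$)**

Thin the data into three parts of shape $K/3$. Rescale the first two to vectors $b',b''$ with mean $t$, and call the third $b^{\rm val}$.

Output: the minimizer $\hat t$ of $\|(s-b'')/b'\|_2^2$ on $\mathcal F:=\{s\in C:\frac23b'\le s\le2b'\}$.

If $\mathcal F=\emptyset$, both algorithms return a fixed element of $C_+$. Otherwise $\mathcal F$ is compact, and all minimizers exist and are unique. The part $b^{\rm val}$ is reserved for Section 5. For the model (2), each step of Algorithm I is a seminorm - I-divergence problem as in [21], with a rescaled operator, a shift and box constraints.

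**Theorem 4.1.** *Let $C\subset\mathbb R^n_{\ge0}$ be closed and convex, $t\in C_+$ and $K\ge1$, and let $b$ follow (1). Then the output $\hat t\in C$ of Algorithm I or II, according to the value of $K$, fulfills*

$$\mathbb E\min\{\mathrm{KL}(t,\hat t),n\}\lesssim R(t)\log^{17}n .$$

*In particular, by Theorem 2.2, the left-hand side is $\lesssim R_0\log^{20}(nK)$ uniformly in $t\in C_+$.*

In the next two subsections we consider Algorithm I. We write $R:=R(t)$ and $G:=b^{\rm low}/t$. Let $\Omega$ be the event

$$n^{-3}\le G_i\le A\quad\text{and}\quad e^{-24\ell^2}\le b_i^{\rm up}/t_i\le A\qquad\text{for all }i .$$

For $X\sim\mathcal G(a)$ with $a\le1$ we have $\mathbb P(X\le x)\le2x^a$ and $\mathbb P(X>x)\le e^{-x}$. Since $1-3\alpha_0\ge\frac34$, this gives $\mathbb P(\Omega^c)\lesssim1/n$. On $\Omega$ we have $t\in\mathcal F$.

### 4.2 Underestimated Pixels

First we show that the lower bounds leave room for only few strongly underestimated pixels.

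**Lemma 4.2.** *Let $M$ be the maximum of $\#\{i:s_i\le t_i/A\}$ over all $s\in C$ with $s\ge b^{\rm low}/A$, and let $M:=0$ if there is no such $s$. Then $\mathbb EM\lesssim R\ell^4$.*

**Proof.** Assign to each $s\in C$ a pattern. Its $i$-th entry is $0$ if $s_i\le t_i/A$, is $1$ if $s_i\ge3t_i/A$, and is undefined otherwise. Suppose that an index set $S$ is shattered, i.e., that every element of $\{0,1\}^S$ is the restriction of a pattern.

Then the projection of $C$ onto the coordinates in $S$ contains the box $\prod_{i\in S}[t_i/A,3t_i/A]$, cf. [15]. Indeed, choose one element of $C$ for each element of $\{0,1\}^S$. Let $z$ lie in the box and $v\in\mathbb R^S$. The chosen $s$ whose pattern is $1$ exactly where $v_i>0$ fulfills $\sum_{i\in S}v_i(s_i-z_i)\ge0$. So $z$ cannot be strictly separated from the convex hull of the projected points.

Let $q:=1/t$ on $S$ and $q:=0$ elsewhere. Then $q(C-t)$ contains the vector $h$ supported on $S$ with $h_i=(2+\operatorname{sign}g_i)/A-1\in[-1,0]$. By convexity it also contains $h/A$. Consequently,

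$$R\ge\frac2A\mathbb E\langle g,h\rangle-\frac{|S|}{A^2}=\Big(2\sqrt{2/\pi}-1\Big)\frac{|S|}{A^2},$$

so that $|S|\le2A^2R$. By Lemma A.2 there is a nonrandom set $\mathcal T\subset\{0,1\}^n$ with $\log|\mathcal T|\lesssim R\ell^4$ which contains a completion of every pattern.

The events $G_i\ge3$ are independent, and their probability is at least an absolute constant $\pi_0>0$. If $s\ge b^{\rm low}/A$, its pattern is $1$ wherever $G_i\ge3$. Thus $G_i<3$ at all zeros of its completion. A union bound gives $\mathbb P(M>x)\le|\mathcal T|e^{-\pi_0x}$, and integration yields the assertion. □

We call pixel $i$ *exposed* if $s_i^{(j)}\le t_i/A$ for some $j\in\{0,\dots,J\}$. Each $u^{(j)}$ is a convex combination of $s^{(0)},\dots,s^{(j)}$. Hence $u_i^{(j)}\le t_i/A$ is only possible for exposed pixels, and $t_i/u_i^{(j)}\le A/G_i$ always holds. Therefore

$$\sum_{i:\ u_i^{(j)}\le t_i/A}\frac{t_i}{u_i^{(j)}}\le W:=\sum_{i\text{ exposed}}\frac A{G_i}\qquad\text{for all }j. \tag{11}$$

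A single term $1/G_i$ can be of order $n$. The following lemma is the key step. It shows that the algorithm has no preference for such pixels.

**Lemma 4.3.** *We have $\mathbb E[1_\Omega W]\lesssim R\ell^8$.*

**Proof.** Fix $i$. Condition on all thinned variables except $G_i$, and assume that they satisfy the inequalities in $\Omega$. If $G_i>1$, the lower bound in $\mathcal F$ prevents $i$ from being exposed. We claim that for $G_i\in[n^{-3},1]$, the exposure of $i$ does not depend on the value of $G_i$.

Suppose that $i$ is not exposed for one such value. The variable $G_i$ enters the algorithm only through the constraint $s_i\ge G_it_i/A$. Since $s_i^{(j)}>t_i/A$, this constraint is inactive in every step. By convexity, each $s^{(j)}$ also solves its problem with this constraint replaced by $s_i>0$. Moreover, $s^{(j)}$ is feasible for every other value of $G_i$ in $[n^{-3},1]$. By uniqueness and induction on $j$, all these values produce the same iterates. This proves the claim.

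As $G_i$ is independent of the other variables, we obtain

$$\mathbb E\big[1_\Omega1_{\{i\text{ exposed}\}}/G_i\big]=\mu\,\mathbb P(\Omega,\ i\text{ exposed}),\qquad\mu:=\mathbb E\big[1/G_i\,\big|\,n^{-3}\le G_i\le1\big].$$

The density of $G_i$ is proportional to $x^{-3\alpha_0}e^{-x}$. On $[n^{-3},1]$ it varies by a factor of at most $e^{7/4}$, so $\mu\lesssim\ell$. At most $(J+1)M$ pixels are exposed. Summing over $i$ and using Lemma 4.2 gives

$$\mathbb E[1_\Omega W]\le A\mu(J+1)\,\mathbb EM\lesssim R\ell^8 .\qquad\square$$

The bound on $\mu$ is the reason for giving almost a full look to $b^{\rm low}$, and hence for the assumption $K\ge1$.

### 4.3 A Single Step

**Lemma 4.4.** *Let $e^{(j)}:=(s^{(j)}-t)/u^{(j-1)}$ for $j=1,\dots,J$. Then*

$$\mathbb E\Big[1_\Omega\sum_i\chi\big(e_i^{(j)}\big)\Big]\lesssim\theta^2\eta^2R+\theta\log(1+1/\alpha)\,\mathbb E[1_\Omega W].$$

**Proof.** We condition on $b^{\rm low},b^{\rm up},b^{(1)},\dots,b^{(j-1)}$ and assume that $\Omega$ holds. Then $u:=u^{(j-1)}$ and $w=\theta u$ are fixed. The entries of $Y:=b^{(j)}/(\alpha t)$ are independent with $\mathbb EY_i=1$ and $\mathbb EY_i^2=1+1/\alpha$.

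For $s\in C$ put $\sigma:=s/w$, $\tau:=t/w$ and $h:=\sigma-\tau$. The gain of $s$ over $t$ in pixel $i$ is

$$X_i:=d(1+\tau_iY_i,1+\tau_i)-d(1+\tau_iY_i,1+\sigma_i)=\tau_i(Y_i-1)\zeta_i(h_i)-d(1+\tau_i,1+\sigma_i),$$

where $\zeta_i(h_i):=\log\frac{1+\tau_i+h_i}{1+\tau_i}$. On $[-\tau_i,\infty)$ this function is $1$-Lipschitz, and $|\zeta_i(h_i)|\le\log(1+|h_i|)\le\sqrt{\chi(h_i)}$. Since $t\in\mathcal F$, the minimizer $s=s^{(j)}$ has $\sum_iX_i\ge0$. Thus it fulfills

$$\frac1{28}\sum_i\chi(h_i)\le\sum_i\Big(X_i+\frac{\chi(h_i)}{28}\Big). \tag{12}$$

We split the right-hand side according to $I:=\{i:u_i>t_i/A\}$.

1\. Let $i\notin I$ and omit the index. As $d$ is jointly convex and homogeneous, $d(1+\tau Y,1+\tau)\le\tau d(Y,1)$. Further, $\chi(h)\le\tau+\chi(\sigma)$. If $\sigma\le2\tau Y$, then $\chi(\sigma)\le2\tau Y$. Otherwise (5) gives

$$d(1+\tau Y,1+\sigma)\ge\frac{\sigma^2}{16+12\sigma}\ge\frac{\chi(\sigma)}{28}.$$

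In both cases $X+\chi(h)/28\le\tau d(Y,1)+\tau(1+2Y)/28$. By Jensen's inequality,

$$\mathbb Ed(Y,1)=\mathbb E[Y\log Y]\le\log\mathbb EY^2=\log(1+1/\alpha).$$

So the expected contribution of these pixels to (12) is $\lesssim\log(1+1/\alpha)\sum_{i\notin I}\tau_i$. By (11) the last sum is at most $W/\theta$.

2\. Let $i\in I$. Then $\tau_i<A/\theta\le1$, and (5) gives $d(1+\tau_i,1+\sigma_i)\ge h_i^2/(8+2|h_i|)\ge\chi(h_i)/10$. Since $\frac1{10}-\frac1{28}\ge\frac1{16}$, inequality (6) bounds the expected contribution of $I$ by

$$\mathbb E\sup_{s\in C}\sum_{i\in I}\Big[2\varepsilon_i\tau_iY_i\zeta_i(h_i)-\frac{\chi(h_i)}{16}\Big].$$

We have $2\tau_iY_i\le\eta\,\alpha Y_i/A$ and $\alpha Y_i\sim\mathcal G(\alpha)$. Each summand is at most $16\tau_i^2Y_i^2$, and $\mathbb E[(\alpha Y_i)^2;\alpha Y_i>A]\lesssim A^2n^{-4}$. Hence the indices with $\alpha Y_i>A$ contribute $\lesssim\eta^2$.

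On the set $I'$ of the remaining indices we have $2\tau_iY_i\le\eta$. Given $Y$, inequality (7) bounds their contribution by

$$\mathbb E\sup_{s\in C}\sum_{i\in I'}\Big[\eta\varepsilon_ih_i-\frac{\chi(h_i)}{16}\Big].$$

Since $\eta w_i=2A^2u_i/\alpha\ge t_i$ on $I$, this is $\lesssim\eta^2R$ by Lemma A.3.

Finally, $e^{(j)}=\theta h$ and $\chi(\theta h_i)\le\theta^2\chi(h_i)$. Taking expectations gives the assertion. □

### 4.4 Proof of Theorem 4.1

1\. Let $K\le100\ell$ and assume that $\Omega$ holds. Put $x^{(j)}:=t/u^{(j)}$, so that

$$x^{(j)}=\frac{2x^{(j-1)}}{1+x^{(j-1)}+e^{(j)}} .$$

With $F(a):=a-\min\{a,1\}/16$, Lemma A.1 gives

$$f\big(x_i^{(j)}\big)\le F\big(f(x_i^{(j-1)})\big)+2\chi\big(e_i^{(j)}\big).$$

Since $u^{(0)}\le Ae^{24\ell^2}t$, we have $f(x_i^{(0)})\le x_i^{(0)}+\log A+24\ell^2$. Hence

$$f\big(x_i^{(0)}\big)\le32\ell^2+x_i^{(0)}1_{\{x_i^{(0)}\ge A\}}.$$

The function $F$ is increasing and $1$-Lipschitz. Its iterates starting at $32\ell^2$ reach $[0,1]$ within $512\ell^2$ steps, and $[0,1/n]$ within $\lceil16\ell\rceil$ further steps. Summing over the pixels and using (11), we obtain

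$$\sum_if\big(x_i^{(J)}\big)\le1+W+2\sum_{j=1}^J\sum_i\chi\big(e_i^{(j)}\big).$$

Now $J\lesssim\ell^2$, $1/\alpha\lesssim\ell^3$, $\theta\eta\lesssim\ell^5$ and $\theta\lesssim\ell^{11/2}$. Lemmas 4.3 and 4.4 yield

$$\mathbb E\big[1_\Omega\,\mathrm{KL}(t,\hat t)\big]\lesssim KR\big(\ell^{12}+\ell^{31/2}\log(1+1/\alpha)\big)\lesssim KR\ell^{16}\lesssim R\ell^{17}.$$

The event $\Omega^c$ contributes at most $n\,\mathbb P(\Omega^c)\lesssim1$.

2\. Let $K>100\ell$. By Chernoff's bound, the event $\Omega':=\{t/2\le b'\le3t/2\}$ fails with probability at most $2ne^{-K/36}\le2/n$. We condition on $b'$ and assume that $\Omega'$ holds. Then $t\in\mathcal F$ and $\hat t\ge t/3$. The vector $q:=\sqrt K/(2b')$ lies between $\sqrt K/(3t)$ and $\sqrt K/t$.

Let $\hat h:=q(\hat t-t)$ and $\xi:=q(b''-t)$. From $f(x)\le(x-1)^2/x$ we get $\mathrm{KL}(t,\hat t)\le27\|\hat h\|_2^2$. Comparing $\hat t$ with $t$ in the objective gives $\|\hat h\|_2^2\le4\langle\xi,\hat h\rangle-\|\hat h\|_2^2$.

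For $c\ge1$ and $T:=q(C-t)$ we have

$$\mathbb E\sup_{h\in T}\big[2c\langle g,h\rangle-\|h\|_2^2\big]=c^2\delta(T/c)\le c^2R .$$

Together with (6)–(8) this shows $\mathbb E\|\hat h\|_2^2\lesssim R\,\mathbb E(1+\|\xi\|_\infty^2)$. The $\xi_i$ have exponential tails with absolute constants, so the last expectation is $\lesssim\ell^2$. □

## 5 Choosing a Suitable Value for ρ

The unused part $b^{\rm val}$ allows us to select the radius, and also the seminorm. Let $C^1,\dots,C^N$ be closed convex subsets of $\mathbb R^n_{\ge0}$ which contain positive vectors. Compute the estimates $\hat t^1,\dots,\hat t^N$ from the same thinned data. Let $\hat k$ be the index whose estimate gives $b^{\rm val}$ the largest likelihood. The guarantee now holds in the weaker Bhattacharyya loss

$$B(t,s):=K\sum_i\log\frac{t_i+s_i}{2\sqrt{t_is_i}} .$$

**Theorem 5.1.** *If $t>0$ belongs to at least one of the sets, then*

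$$\mathbb E\min\big\{B(t,\hat t^{\hat k}),n\big\}\lesssim\min_{k:\ t\in C^k}R(t;C^k)\log^{17}n+\log n\,\log N .$$

**Proof.** We use the argument of Barron and Cover [4]. The shape of $b^{\rm val}$ is $\nu K$ with $\nu\ge\alpha_0$. Condition on the other parts. Let $p$ be the density of $b^{\rm val}$, and let $p_k$ be the density belonging to $\hat t^k$. Then $\mathbb E\sqrt{p_k/p}=e^{-\nu B(t,\hat t^k)}$. Summation over $k$ and Jensen's inequality give

$$\mathbb E\Big[\nu B(t,\hat t^{\hat k})+\frac12\log\frac{p_{\hat k}}p\Big]\le\log N .$$

For each $k$ we have $\mathbb E\log(p_{\hat k}/p)\ge\mathbb E\log(p_k/p)=-\nu\,\mathrm{KL}(t,\hat t^k)$. Hence the conditional expectation of $B(t,\hat t^{\hat k})$ is at most $\frac12\mathrm{KL}(t,\hat t^k)+12\ell\log N$. It remains to truncate at $n$ and apply Theorem 4.1. □

For (2) one can take a dyadic grid of radii. If $\|Lx\|$ lies in its range, the grid contains a radius between $\|Lx\|$ and $2\|Lx\|$.

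## 6 Examples

### 6.1 Models of Small Dimension

If $C$ lies in an affine space of dimension $k$, then $R(t)\le k+1$. Thus any positive image which is a nonnegative combination of $k$ known images is estimated with truncated risk $\lesssim k\log^{17}n$. The brightness, overlap and conditioning of these images play no role.

### 6.2 Total Variation Deblurring

Let $\|Lx\|$ be the total variation on a square grid, let $\|H\|_2\le1$, and let $t\in C_\rho$ be positive. For $v>0$ let $n_v$ be the number of pixels with $t_i<v$. We claim that

$$\mathbb E\min\{\mathrm{KL}(t,\hat t),n\}\lesssim\inf_{v>0}\Big(1+n_v+\frac{\rho\sqrt K}v\Big)\log^{18}n . \tag{13}$$

Every $h\in q(C_\rho-t)$ has the form $qH(c1_n+\nabla^\dagger z)$ with $c\in\mathbb R$ and $\|z\|_1\le3\rho$. Here $\nabla^\dagger$ is the pseudoinverse of the discrete gradient, whose columns have Euclidean norm $\lesssim\sqrt\ell$ by [8].

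Let $U$ be spanned by $qH1_n$ and the unit vectors of the $n_v$ dark pixels. Let $\tilde q\le\sqrt K/v$ be the vector $q$ with zeros at these pixels. Then

$$2\langle g,h\rangle-\|h\|_2^2\le\|P_Ug\|_2^2+2\big\langle g-P_Ug,\ \tilde qH\nabla^\dagger z\big\rangle .$$

The Gaussian maximal inequality gives $R(t)\lesssim1+n_v+\rho\sqrt K\ell/v$, which proves (13).

For $H=I$, $\beta=0$ and images $t\ge v$, the bound is minimax optimal up to logarithms when $4\le\rho\sqrt K/v\le n$. To see this, let $m=\lfloor\rho\sqrt K/(4v)\rfloor$ fixed pixels take the values $v$ or $v(1+K^{-1/2})$, and set all others to $v$. These images lie in $C_\rho$. Changing one pixel changes the law of the data by a Kullback-Leibler divergence of at most $1$, and any estimate has a loss $\gtrsim1$ in that pixel for one of its two values. Assouad's lemma [22] gives a truncated risk $\gtrsim m$ for every estimator.

## 7 Summary and Conclusions

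Under multiplicative Gamma noise, a fixed strictly convex pixelwise data term can lose a power of $n$, and so can a local minimizer of the negative log-likelihood. A short sequence of reweighted convex problems attains the Gaussian benchmark $R(t)$ up to logarithms. This holds for every closed convex prior set, down to a single look, and for any dynamic range. The proof rests on the lower bounds $b^{\rm low}/A$, which restrict underestimation without revealing the pixels where the noise is smallest.

Several questions remain:

- The exponent $17$ and the constants were not optimized. The bound separates logarithmic from polynomial losses, but it gives no numerical information at practical image sizes. A nonrandomized method with fewer logarithms would be desirable.
- We assumed that the convex problems are solved exactly. The effect of inexact primal-dual iterations was not analyzed.
- Our loss concerns $Hx$. Bounds for $x$ require an additional stability estimate for $H$.
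- Lemma 4.3 needs $K\ge1$. We do not know whether convex methods reach the benchmark for $K<1$, or for correlated speckle with a single look.

## A Appendix

### A.1 Auxiliary Lemmata

**Lemma A.1.** *Let $x>0$, $e\ge-x$, $x':=2x/(1+x+e)$ and $\psi(x):=(x-1)^2/(1+x)$. Then*

$$f(x')\le f(x)-\tfrac14\psi(x)+2\chi(e).$$

*Moreover, $\psi(x)\ge f(x)/4$ for $x\ge\frac13$ and $\psi(x)\ge\frac13$ for $x\le\frac13$.*

**Proof.** Let $\bar x:=2x/(1+x)$. Since $\log\frac{1+x}2\le\frac{x-1}2$, we have

$$f(x)-f(\bar x)=\frac{x(x-1)}{1+x}-\log\frac{1+x}2\ge\frac{\psi(x)}2 .$$

Next, $x'=\bar x(1-p)$ with $p:=e/(1+x+e)$. Using $-\log(1-p)\le p/(1-p)$ we get

$$f(x')-f(\bar x)\le(1-\bar x)p+\frac{e^2}{(1+x)(1+x+e)} .$$

Both factors in the denominator are at least $1$, and one of them is at least $|e|$. So the last term is at most $\chi(e)$. Since $|p|\le|e|$ and $|1-\bar x|\le1$, the first term is at most $(1-\bar x)^2/4+\chi(e)\le\psi(x)/4+\chi(e)$. This proves the first claim.

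For $x\ge1$, the inequality $\log x\ge2(x-1)/(x+1)$ gives $f\le\psi$. For $\frac13\le x\le1$ we use $f(x)\le(x-1)^2/x$. Finally, $\psi$ decreases on $(0,1]$ and $\psi(\frac13)=\frac13$. □

The next lemma and its proof are due to Alon, Hanneke, Holzman and Moran [1].

**Lemma A.2.** *Let $\mathcal P$ be a nonempty family of partially defined vectors in $\{0,1\}^n$ which shatters no set of more than $k$ indices. Then there is a set $\mathcal T\subset\{0,1\}^n$ with $|\mathcal T|\le(n+1)^{k\log_2(n+1)}$ which contains a completion of every element of $\mathcal P$.*

**Proof.** Let $\operatorname{sh}(\mathcal Q)$ be the number of sets shattered by $\mathcal Q\subset\mathcal P$, so that $\operatorname{sh}(\mathcal P)\le(n+1)^k$. Let $\mathcal Q_{i,a}$ consist of the members of $\mathcal Q$ with $i$-th entry $a$. A set shattered by $\mathcal Q_{i,0}$ or $\mathcal Q_{i,1}$ does not contain $i$. If both shatter $S$, then $\mathcal Q$ shatters $S\cup\{i\}$. Hence $\operatorname{sh}(\mathcal Q_{i,0})+\operatorname{sh}(\mathcal Q_{i,1})\le\operatorname{sh}(\mathcal Q)$.

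To complete $p\in\mathcal P$, start with $\mathcal Q=\mathcal P$. For $i=1,\dots,n$ let $a$ maximize $\operatorname{sh}(\mathcal Q_{i,a})$, with $a=0$ in case of a tie. If $p_i$ is undefined or equals $a$, write $a$. Otherwise write $p_i$ and replace $\mathcal Q$ by $\mathcal Q_{i,p_i}$.

Each replacement at least halves $\operatorname{sh}(\mathcal Q)$, which stays positive because $p\in\mathcal Q$. So there are at most $k\log_2(n+1)$ replacements, and their positions determine the completion. □

**Lemma A.3.** *Let $\eta=1/(41\sqrt\ell)$, $w>0$ and $\eta w_i\ge t_i$ for all $i$ in an index set $I$. Then, with $h=(s-t)/w$,*

$$\mathbb E\sup_{s\in C}\sum_{i\in I}\Big[\eta\varepsilon_ih_i-\frac{\chi(h_i)}{16}\Big]\lesssim\eta^2R(t).$$

**Proof.** Each summand with $|h_i|>1$ is at most $-\frac1{32}$. So the supremum is bounded by

$$\max_{S\subset I}\Big\{\sup_{s\in C}\sum_{i\in I\setminus S}\Big[\eta\varepsilon_ih_i-\frac{h_i^2}{16}\Big]-\frac{|S|}{32}\Big\}.$$

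This is convex in $\varepsilon$. By (8) we may replace $\eta\varepsilon$ by $\lambda g$ with $\lambda:=\sqrt{\pi/2}\,\eta$.

The inner supremum then equals $4\lambda^2Z_S$, where $Z_S:=Z_{q(C-t)}(g)$ with $q_i:=1/(8\lambda w_i)\le1/t_i$ on $I\setminus S$ and $q_i:=0$ elsewhere. Thus $\mathbb EZ_S\le R(t)$. Lemma 2.1 i) and Gaussian concentration give $\mathbb P(Z_S>2R(t)+4x)\le e^{-x}$. Since $\sum_Sn^{-2|S|}\le2$, a union bound yields

$$\mathbb E\max_S\big(Z_S-8\ell|S|\big)\le2R(t)+8 .$$

The assertion follows because $32\lambda^2\ell\le\frac1{32}$. □

### A.2 Proof of Theorem 2.2

Fix $0<q\le\sqrt K/t$.

i) Let $T$ be the closure of $\sqrt K(C-C)/t$ and $r^2:=1+\delta(T)$. The matrix $P:=\operatorname{diag}(qt/\sqrt K)$ is an invertible contraction, and $q(C-t)\subset PT$.

We use the low $M^*$-estimate [18]: a bounded symmetric convex set $S\subset\mathbb R^n$ has, for each $1\le k\le n$, a central section of codimension $k$ and radius $\lesssim\omega(S)/\sqrt k$. By Lemma 2.1 ii), $\omega(T\cap r\mathbb B)\le r^2$. So there is a subspace $E$ of codimension $k\lesssim r^2$ with $T\cap r\mathbb B\cap E\subset\frac r2\mathbb B$. By convexity, $T\cap E\subset r\mathbb B$.

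Let $Q:=\{h\in T:\|Ph\|_2\le r\}$. Its projection onto $E^\perp$ is covered by $5^k$ translates of half of itself, with centers in this projection. Hence there is $\mathcal N\subset Q$ with $|\mathcal N|\le5^k$ and

$$Q\subset\mathcal N+\tfrac12Q+\tfrac52(Q\cap E).$$

Applying $P$ and taking widths gives

$$\omega(PQ)\le r\sqrt{2k\log5}+\tfrac12\omega(PQ)+\tfrac52r^2 .$$

Thus $\omega(PT\cap r\mathbb B)\lesssim r^2$, and Lemma 2.1 iii) gives the claim.

ii) Let $a^2:=R_0\log^3(nK)$, $r^2:=R_0/K$ and $Q:=\{s\in C:\|q(s-t)\|_2\le a\}$. By Lemma 2.1 iii) it suffices to show $\omega(qQ)\lesssim a^2$.

Let $u^{(0)}$ maximize $\sum_i\log s_i$ on $Q$. The optimality condition gives $s\le nu^{(0)}$ for all $s\in Q$. Set $Q':=\frac12(Q+u^{(0)})$.

For positive $u\in Q$ and $\varrho\ge r$ let $Q(u,\varrho):=\{s\in Q:\|s/u-1\|_2\le\varrho\}$. By Lemma 2.1 ii) and Sudakov's inequality, this set contains a $\frac\varrho{32}$-net for the norm $\|\cdot/u\|_2$ whose cardinality has logarithm $\lesssim R_0$. We fix these nets.

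1\. We cover $Q'$ by sets $Q(u,r)$. Given $s\in Q'$, put $x^{(j)}:=s/u^{(j)}$. Let $r_j$ be the smallest of the numbers $r,2r,4r,\dots$ with $r_j\ge\|x^{(j)}-1\|_2$. If $r_j=r$, stop. Otherwise choose $c$ in the net of $Q(u^{(j)},r_j)$ such that $e^{(j)}:=(c-s)/u^{(j)}$ has norm at most $r_j/32$, and set $u^{(j+1)}:=\frac12(u^{(j)}+c)\in Q$.

Let $\Psi_j:=\sum_if(x_i^{(j)})$ and $E_j:=\sum_i\psi(x_i^{(j)})$. Since $x^{(j)}\ge\frac1{2n}$, Lemma A.1 gives

$$\Psi_{j+1}\le\Psi_j-\frac{E_j}4+\frac{r_j^2}{512},\qquad\Psi_j\lesssim\ell E_j .$$

Moreover, $x^{(j)}-2\le2|e^{(j-1)}|$. Distinguishing between $x_i^{(j)}\le3$ and $x_i^{(j)}>3$, we obtain for $j\ge1$, as long as $r_j>r$,

$$r_j^2\le4\|x^{(j)}-1\|_2^2\le16E_j+64\|e^{(j-1)}\|_2^2\le16E_j+\frac{r_{j-1}^2}{16}.$$

Therefore $\Phi_j:=\Psi_j+r_{j-1}^2/256$ fulfills

$$\Phi_{j+1}\le\Psi_j-\frac{E_j}8+\frac{r_{j-1}^2}{512}\le\Big(1-\frac{c_0}\ell\Big)\Phi_j$$

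with an absolute constant $c_0>0$.

Since $\Phi_1\lesssim n^3$ and $\Phi_j\ge1/(256K)$, the construction stops after $\lesssim\log^2(nK)$ steps, and each $r_j$ has $\lesssim\log(nK)$ possible values. The final point is determined by the radii and the chosen net points. Hence $Q'$ is covered by $N$ sets $Q(u,r)$ with $u\in Q$ and $\log N\lesssim a^2$.

2\. For $s\in Q(u,r)$ let $h:=\sqrt K(s-u)/u$. These vectors have norm at most $\sqrt{R_0}$ and form a set of width at most $R_0$. We have

$$q(s-u)=\frac{qt}{\sqrt K}\,h+\frac{q(u-t)}{\sqrt K}\,h .$$

The first multiplier has entries in $[0,1]$, and the second has Euclidean norm at most $a$. Thus $\omega(qQ(u,r))\le R_0+a\sqrt{R_0}$.

The supremum of $\langle g,q(s-t)\rangle$ over each of the $N$ sets is $a$-Lipschitz in $g$. Gaussian concentration therefore gives

$$\tfrac12\omega(qQ)=\omega(qQ')\le R_0+a\sqrt{R_0}+a\sqrt{2\log N}\lesssim a^2 .\qquad\square$$
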